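# Adaptive estimation of shift functions from imperfectly ranked set samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Two continuous distributions are compared through independent ranked set samples that share an unknown pattern of ranking errors. We ask how much is lost by not knowing that pattern. For the horizontal shift function, nothing is lost asymptotically if the two samples use the same ranks in the same proportions. For fixed set sizes, and under the usual density condition, we construct an estimator that attains the information bound for *known* ranking errors, however irregular they are. We also give a simultaneous band that is valid at every sample size. For balanced samples with a common set size we find the exact cost of ignorance for other smooth functionals. Under perfect or partly random ranking, this cost is positive for the vertical shift function except where that function and its derivative vanish.

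**Keywords** Shift function · Q–Q plot · P–P plot · Imperfect ranking · Adaptive estimation · Bootstrap

## 1 Introduction

Let $F$ and $G$ be continuous distribution functions and let $S(F)=\{x:0<F(x)<1\}$. The departures of their Q–Q and P–P plots from the diagonal are the horizontal and vertical shift functions

$$\Delta(x)=G^{-1}\circ F(x)-x,\quad x\in S(F),\qquad \Lambda(p)=G\circ F^{-1}(p)-p,\quad 0<p<1 .$$

Doksum (1974) and Doksum and Sievers (1976) developed inference for $\Delta$ from simple random samples. Ghosh and Tiwari (2007) obtained limit theorems and bootstrap bands for plug-in estimators of both functions from perfectly ranked set samples. They left imperfect ranking open.

Each observation in a ranked set sample is obtained by drawing a small set of units, ordering them by judgment, and measuring only the unit with a prescribed rank. The sample is balanced (BRSS) if all sets have the same size and all ranks are used equally often. Arbitrary ranks and set sizes give a generalized ranked set sample (GRSS).

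Existing methods trade efficiency against robustness to ranking errors. For a perfectly ranked BRSS, Huang (1997) proved that the nonparametric maximum likelihood estimator of $F$ is efficient. Dümbgen and Zamanzade (2020) showed that a pointwise likelihood estimator improves on the moment estimator used by Ghosh and Tiwari, and found by simulation that it is biased when the ranking is imperfect. Fligner and MacEachern (2006) obtained two-sample procedures for location that remain valid under imperfect ranking, by comparing observations of equal judgment rank.

We ask whether this trade-off is necessary for shift functions. *If the same ranking errors affect both samples, can a shift function be estimated as accurately without knowing the errors as with knowing them?* We show that the answer is yes for $\Delta$ when the two designs are proportional, and in general no otherwise. It is also in general no for $\Lambda$. In the balanced case, the bound for $\Delta$ is given by the Green's function of $-d^2/dt^2+I(t)$, where $I(t)$ is the Fisher information that a unit's judgment rank carries about its quantile $t$. The variance of the plug-in estimator can exceed this bound by an arbitrarily large factor.

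The notion of adaptation is due to Stein (1956). Beran (1974) treated a constant shift in simple random samples, and Athey et al. (2021) treat parametric shifts. Here both the target and the nuisance parameter are infinite dimensional. Sturm–Liouville equations are known to govern information in transformation models (Bickel et al., 1993), and our model with known ranking errors is of that type. Our estimator uses the established device of regressing on a growing number of constraints (see, for example, Peng and Schick, 2005). Constraints like ours are used to test rank similarity by Dong and Shen (2018) and Frandsen and Lefgren (2018). To our knowledge, the adaptation theorem and its converses are new.

We write $\|\cdot\|$ for the supremum norm, maximized over components for a vector of functions, and $|\cdot|$ for the Euclidean norm. The identity function is $\mathrm{id}$. For processes, $\xrightarrow{d}$ denotes weak convergence in the supremum norm.

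Section 2 defines the estimator and gives its limit. Section 3 contains the efficiency results, Sect. 4 the confidence bands, and Sect. 5 an example. Section 6 is a discussion. The proofs are in the Appendix.

## 2 Asymptotic properties

### 2.1 The model

Each sample has $n$ rows. Row $i$ consists of units judged to have rank $r_i$ in sets of size $k_i$. It contains $m_{1i}$ measurements $X_{ij}$ in the first sample and $m_{2i}$ measurements $Y_{ij}$ in the second. All measurements are independent, and

$$\Pr(X_{ij}\le x)=H_i\circ F(x),\qquad \Pr(Y_{ij}\le x)=H_i\circ G(x),\tag{1}$$

where the $H_i$ are continuous distribution functions on $[0,1]$. We call $H=(H_1,\dots,H_n)$ the *mechanism*. Under perfect ranking, $H_i$ is the Beta$(r_i,k_i-r_i+1)$ distribution function $B_{r_i,k_i}$.

Model (1) holds if ranking is based on a concomitant $W$ such that $(F(X),W)$ and $(G(Y),W)$ have the same law. An example is an experiment in which units are ranked before treatment, and treatment changes a response $x$ into $x+\Delta(x)$.

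Let $M_c=\sum_i m_{ci}$, $M=M_1+M_2$, $\lambda=M_1/M$ and $m=\min_{c,i}m_{ci}$. Limits are taken as $M\to\infty$ with the rows and the ratios $m_{ci}/M>0$ fixed. Put

$$N=\sum_i\frac{m_{1i}m_{2i}}{m_{1i}+m_{2i}},\qquad q_i=\frac1N\,\frac{m_{1i}m_{2i}}{m_{1i}+m_{2i}},\qquad \rho_i=\frac{m_{2i}}{m_{1i}+m_{2i}} .$$

We assume that $h=\sum_i q_iH_i$ is strictly increasing.

The designs are *proportional* if the $\rho_i$ are equal. Then $\rho_i=1-\lambda$, $q_i=m_{1i}/M_1$ and $N=\lambda(1-\lambda)M$. By the *balanced case* we mean that both samples are BRSS with set size $k=n$ and that $h=\mathrm{id}$. This identity holds whenever one ranking rule is applied to all sets.

With $F_q=h\circ F$ and $G_q=h\circ G$, we have $\Delta=G_q^{-1}\circ F_q-\mathrm{id}$. Define

$$\Pi_i=q_i\,H_i\circ h^{-1}.$$

Then $\Pi$ belongs to the class $\mathcal P$ of vectors $Q$ of nondecreasing functions on $[0,1]$ with $Q_i(0)=0$, $Q_i(1)=q_i$ and $\sum_iQ_i=\mathrm{id}$. Hence $\Pi_i$ has a density $\pi_i$, and $\sum_i\pi_i=1$. In the balanced case, $\pi_i(t)$ is the probability that a unit at quantile $t$ receives rank $i$.

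The variables $U_{ij}=F_q(X_{ij})$ and $V_{ij}=G_q(Y_{ij})$ have distribution function $\Pi_i/q_i$. Write

$$\hat U_i(t)=\frac{q_i}{m_{1i}}\sum_j1\{U_{ij}\le t\},\qquad \hat U=\sum_i\hat U_i,$$

and define $\hat V_i$ and $\hat V$ likewise. The observable weighted empirical distribution functions are $\hat F_q=\hat U\circ F_q$ and $\hat G_q=\hat V\circ G_q$. For proportional designs, the estimator of Ghosh and Tiwari is $\hat\Delta=\hat G_q^{-1}\circ\hat F_q-\mathrm{id}$.

### 2.2 The estimator

Sort each sample and read off its sequence of row labels. Both sequences estimate $\Pi$, so their difference is observable noise. We use this noise to predict the error of the Q–Q plot.

Let $\hat\Pi_{1i}(t)$ be the Lebesgue measure of the set of $u\in(0,t]$ for which $\hat F_q^{-1}(u)$ is an observation from row $i$. Define $\hat\Pi_{2i}$ from $\hat G_q$ in the same way, and let $\hat\Pi=\lambda\hat\Pi_1+(1-\lambda)\hat\Pi_2$. All three vectors lie in $\mathcal P$.

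Choose an integer $J=J_M$ and a number $\varepsilon=\varepsilon_M\in(0,1]$ with

$$J\to\infty,\qquad\varepsilon\to0,\qquad J/\varepsilon=O(M^{1/10}).\tag{2}$$

Let $T$ be the vector with entries

$$T_i(s)=\int_0^s(\hat\Pi_{1i}-\hat\Pi_{2i})\,dt,\qquad 1\le i\le n,\quad s\in\{1/J,2/J,\dots,1\}.$$

Take independent Brownian bridges $\beta_1,\dots,\beta_n$. For $Q\in\mathcal P$ set

$$\mathbb B_i^Q=\sqrt{q_i}\,\beta_i\circ(Q_i/q_i),\qquad \mathbb B^Q=\sum_i\mathbb B_i^Q,\qquad \mathbb T_i^Q(s)=\int_0^s\mathbb B_i^Q\,dt-\int_0^s\mathbb B^Q\,dQ_i .$$

Let $\mathbb T^Q$ be the vector of these last variables on the same grid, and put

$$b^Q(t)=\{\operatorname{Var}(\mathbb T^Q)+\varepsilon\,\mathrm{Id}\}^{-1}\operatorname{Cov}(\mathbb T^Q,\mathbb B^Q(t)).$$

The covariances are explicit integrals of the kernels $Q_i(s\wedge t)-Q_i(s)Q_i(t)/q_i$. Our estimator is

$$\tilde\Delta(x)=\hat G_q^{-1}\big(\hat F_q(x)-\hat c\circ\hat F_q(x)\big)-x,\qquad \hat c(t)=b^{\hat\Pi}(t)^\top T.\tag{3}$$

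It uses neither $H$ nor any density estimate. Its error is governed by

$$D_M=\sqrt N\,(\hat U-\hat c\circ\hat U-\hat V),$$

whose law depends on $(F,G,H)$ only through $\Pi$.

### 2.3 The limit process

Let $O$ be the set of $t\in(0,1)$ having a neighborhood on which the $\pi_i$ have absolutely continuous versions and

$$I=\sum_i\frac{(\pi_i')^2}{\pi_i}\qquad(0/0=0)$$

is integrable. We use these versions on $O$. The set $O$ is open and may be empty.

Let $\mathcal A$ be the space of absolutely continuous functions $a$ on $[0,1]$ that vanish off $O$ and satisfy

$$\mathcal E(a)=\int_0^1(a')^2\,dt+\int_OI\,a^2\,dt<\infty .$$

With squared norm $\mathcal E$, this is a reproducing kernel Hilbert space (Lemma 1). Denote its kernel by $\Gamma$, and let $\mathbb D$ be the continuous centered Gaussian process with covariance $\Gamma$. When $O=(0,1)$, the function $\Gamma(t,\cdot)$ solves $-a''+Ia=\delta_t$ with $a(0)=a(1)=0$.

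For statements on the scale of the measurements we need the usual density condition.

**(C)** $[x_0,x_1]\subset S(F)$, and $G_q$ has a positive continuous derivative $g_q$ on an open interval containing $G^{-1}\circ F([x_0,x_1])$.

In the balanced case, (C) concerns $G$ alone.

A *local sequence* replaces $(\Pi,F_q,G_q)$ at sample size $M$ by $(\Pi_M,\psi_{1M}\circ F_q,\psi_{2M}\circ G_q)$, where:

- $\Pi_M\in\mathcal P$ and $\|\Pi_M-\Pi\|=O(M^{-1/2})$;
- each $\psi_{cM}$ is an increasing bijection of $[0,1]$, and $\sqrt M(\psi_{cM}-\mathrm{id})$ converges uniformly;
- the Lipschitz constant of $\psi_{cM}-\mathrm{id}$ tends to zero.

An estimator is *regular* if its normalized error has the same tight limit law along all local sequences. It is *regular for known $H$* if this holds along those with $\Pi_M=\Pi$; such an estimator may use $H$. Our lower bounds use regularity only along the locally asymptotically normal families exhibited in the proofs.

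**Theorem 1** *Assume (1) and (2).*

(a) *$D_M\xrightarrow{d}\mathbb D$ on $[0,1]$. This remains true if $\Pi$ is replaced at sample size $M$ by any $\Pi_M\in\mathcal P$ with $\|\Pi_M-\Pi\|=O(M^{-1/2}\log M)$.*

(b) *Under (C), $\tilde\Delta$ is regular on $[x_0,x_1]$, and there*

$$\sqrt N(\tilde\Delta-\Delta)\xrightarrow{d}\mathbb Z=\frac{\mathbb D\circ F_q}{g_q\circ G^{-1}\circ F}.$$

**Remark 1** Without the correction $\hat c$, the same limit holds with $\Gamma$ replaced by

$$K(s,t)=s\wedge t-\sum_i\Pi_i(s)\Pi_i(t)/q_i .$$

For proportional designs and perfect ranking, this gives the limit found by Ghosh and Tiwari. By Lemma 1, $K-\Gamma$ is always nonnegative definite.

**Remark 2** We have $\Gamma(t,t)>0$ exactly when $t\in O$. Thus $\tilde\Delta(x)-\Delta(x)=o_p(M^{-1/2})$ if $F_q(x)\notin O$, for instance where some $\pi_i$ jumps. The location of the jump need not be known.

## 3 Efficiency

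### 3.1 Horizontal shift

**Theorem 2** *Assume (1), (2) and (C).*

(a) *The limit law of any regular estimator of $\Delta$ on $[x_0,x_1]$, normalized by $\sqrt N$, is that of $\mathbb Z$ plus an independent process. If the designs are proportional, the same holds for every estimator that is regular for known $H$.*

(b) *Let $x\in[x_0,x_1]$ and $t=F_q(x)\in O$. Suppose that $\rho_i\ne\rho_j$ for two rows with $\pi_i(t)\pi_j(t)>0$. Then some estimator of $\Delta(x)$ that is regular for known $H$ has strictly smaller asymptotic variance than $\tilde\Delta(x)$.*

Thus $\tilde\Delta$ is efficient when $H$ is unknown, and for proportional designs knowledge of $H$ brings no improvement. Under perfect ranking, $O=(0,1)$ and every $\pi_i$ is positive there. The bound for a ranker known to be perfect can therefore be attained without that knowledge if and only if the designs are proportional.

### 3.2 Vertical shift and the Wilcoxon–Mann–Whitney parameter

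We now take the balanced case, in which $F$ and $G$ are themselves identified. An unknown $H$ ranges over all mechanisms with $h=\mathrm{id}$. Put

$$\tilde F=\hat F_q-(1-\lambda)\,\hat c\circ\hat F_q,\qquad \tilde G=\hat G_q+\lambda\,\hat c\circ\hat G_q .$$

By Lemma 4, these are distribution functions with probability tending to one.

Call a real functional $\vartheta$ *smooth* at $(F,G)$ if the map $(\psi_1,\psi_2)\mapsto\vartheta(\psi_1\circ F,\psi_2\circ G)$, defined on pairs of distribution functions on $[0,1]$, is Hadamard differentiable at $(\mathrm{id},\mathrm{id})$, tangentially to continuous functions vanishing at $0$ and $1$. Its derivative has the form $\int a_1\,d\mu_1+\int a_2\,d\mu_2$, with finite signed measures $\mu_1,\mu_2$ on $(0,1)$. Write

$$\mu=\mu_1+\mu_2,\qquad\nu=(1-\lambda)\mu_1-\lambda\mu_2,\qquad K[\mu]=\iint K\,d\mu\,d\mu,$$

and define $\Gamma[\cdot]$ similarly.

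**Theorem 3** *Assume (1) and (2) in the balanced case, and let $\vartheta$ be smooth. Then $\vartheta(\tilde F,\tilde G)$ is regular, and*

$$\sqrt M\{\vartheta(\tilde F,\tilde G)-\vartheta(F,G)\}\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sigma^2=K[\mu]+\frac{\Gamma[\nu]}{\lambda(1-\lambda)} .$$

*No regular estimator has smaller asymptotic variance. Among estimators that are regular for known $H$, the infimum of the asymptotic variances is*

$$\sigma_0^2=\Gamma[\mu]+\frac{\Gamma[\nu]}{\lambda(1-\lambda)} .$$

The cost of not knowing $H$ is therefore $K[\mu]-\Gamma[\mu]$. It vanishes when $\mu=0$, as is the case for every smooth functional of $\Delta$.

For a converse, consider a ranker who orders a set at random with probability $\eta$ and perfectly otherwise (Frey et al., 2007):

$$H_i=(1-\eta)B_{i,k}+\eta\,\mathrm{id},\qquad k\ge2,\quad 0\le\eta<1.\tag{4}$$

**Corollary 1** *In Theorem 3, assume (4). If $\eta>0$, then $\sigma^2=\sigma_0^2$ if and only if $\mu=0$. If $\eta=0$, equality requires $\mu$ to be a multiple of Lebesgue measure. In particular, with $R=G\circ F^{-1}$:*

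(a) *Let $\vartheta=\Lambda(p)$, where $R$ is differentiable at $p$ and $0<R(p)<1$. Then $\sigma^2>\sigma_0^2$ unless $\Lambda(p)=\Lambda'(p)=0$.*

(b) *Let $\vartheta=\int G\,dF$, where $R$ is an increasing bijection of $(0,1)$. Then $\sigma^2>\sigma_0^2$ unless $F=G$.*

## 4 Bootstrapped confidence bands

Following the construction of Doksum and Sievers (1976), let $\mathcal B(\kappa)$ be the band whose section at $x\in S(F)$ is the interval

$$\big\{y:\ \sqrt N\,\big|\hat F_q(x)-\hat c\circ\hat F_q(x)-\hat G_q(x+y)\big|\le\kappa\big\}.$$

It covers $\Delta$ on all of $S(F)$ if and only if $\|D_M\|\le\kappa$.

For $Q\in\mathcal P$ and $0<\alpha<1$, let $\kappa_M(Q,\alpha)$ be the $(1-\alpha)$-quantile of $\|D_M\|$ when row $i$ of both samples is drawn from $Q_i/q_i$. The bootstrap critical value is $\hat\kappa=\kappa_M(\hat\Pi,\alpha)$, which can be simulated. The device of Berger and Boos (1994) gives a second critical value,

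$$\bar\kappa=\sup\big\{\kappa_M(Q,\alpha-\alpha/M):Q\in\mathcal P,\ \|Q-\hat\Pi\|\le d_M\big\},\qquad d_M^2=\frac2m\log\frac{4nM}{\alpha}.$$

**Theorem 4** *Assume (1) and (2).*

(a) *For every $M$, $F$, $G$ and $H$, the band $\mathcal B(\bar\kappa)$ has coverage probability at least $1-\alpha$.*

(b) *If $O$ is not empty, then $\hat\kappa$ and $\bar\kappa$ converge in probability to the $(1-\alpha)$-quantile of $\|\mathbb D\|$, and both coverage probabilities tend to $1-\alpha$.*

Condition (C) is not needed here. The finite-sample guarantee in (a) leaves the limiting critical value unchanged, although computing $\bar\kappa$ requires a global maximization.

## 5 An example

The following result shows how large the gain from (3) can be.

**Proposition 1** *In the balanced case with mechanism (4), fix $\eta$ and $t\in(0,1)$. As $k\to\infty$,*

$$\Gamma(t,t)\sim\frac12\sqrt{\frac{t(1-t)}{(1-\eta)k}},\qquad K(t,t)=\eta(2-\eta)\,t(1-t)+\{(1-\eta)^2+o(1)\}\sqrt{\frac{t(1-t)}{\pi k}} .$$

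Under perfect ranking the gain is modest: the ratio of the asymptotic variances of $\hat\Delta(x)$ and $\tilde\Delta(x)$ tends to $2/\sqrt\pi\approx1.13$. For every $\eta\in(0,1)$, the ratio grows like $\sqrt k$.

Suppose, for instance, that half of the sets are ordered at random. The asymptotic variance of $\hat\Delta$ then tends, as $k$ grows, to three quarters of its value under simple random sampling. That of $\tilde\Delta$ tends to zero, and its ratio to the bound for a ranker known to be perfect tends to $\sqrt2$.

## 6 Discussion and conclusion

A common mechanism distorts both distributions in the same way, and the Q–Q plot is invariant under a common distortion. With proportional designs, each sample therefore calibrates the ranker for the other at no first-order cost. The P–P plot lacks this invariance. Ghosh and Tiwari preferred the vertical shift for testing equality, because its null limit is distribution free. For estimation with an unknown ranker, our results favor the horizontal shift.

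The assumption of a common mechanism is essential. If the mechanisms differ, $T$ need not be centered and the correction can introduce bias. Our limits keep the set sizes fixed, so Proposition 1 compares asymptotic variances and does not say how large $M$ must be for a given $k$. We have not optimized (2) or studied the choice of $J$ and $\varepsilon$ in small samples.

## Appendix: Proofs

Constants $C$ depend only on $n$ and the ratios $m_{ci}/M$. Put $\gamma=J/\varepsilon$. Besides Dudley's entropy bound and the functional delta method, we use the following results.

- The uniform empirical process $\alpha_m$ satisfies $\Pr(\|\alpha_m\|>z)\le2e^{-2z^2}$ (Massart, 1990).
- For $m\ge2$, it can be coupled with a Brownian bridge $\beta$ so that $E\|\alpha_m-\beta\|\le Cm^{-1/2}\log m$ (Komlós et al., 1975).
- The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2). Suppose that experiments indexed by an inner product space are locally asymptotically normal, with information equal to the squared norm. Suppose that the normalized change of a Banach-valued parameter converges to a continuous linear map $\Theta$ of the index. If an estimator has the same tight limit law under every index, that law has the centered Gaussian law with covariance $\Theta\Theta^*$ as a convolution factor.

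Let $\mathcal H$ be the Hilbert space of vectors $v$ with $v_i\in L^2(\Pi_i)$ and $\int v_i\,d\Pi_i=0$, normed by $\|v\|_{\mathcal H}^2=\sum_i\int v_i^2\,d\Pi_i$. Put

$$A_i^v(t)=\int_0^tv_i\,d\Pi_i,\qquad A^v=\sum_iA_i^v .$$

Define $\phi_t,\chi_{i,s}\in\mathcal H$ by

$$\langle v,\phi_t\rangle=A^v(t),\qquad\langle v,\chi_{i,s}\rangle=\int_0^s(A_i^v-\pi_iA^v)\,dt .\tag{5}$$

The $i$th component of $\phi_t$ is $1_{[0,t]}-\Pi_i(t)/q_i$, so $\langle\phi_s,\phi_t\rangle=K(s,t)$. The Cauchy–Schwarz inequality gives

$$\|\phi_s-\phi_t\|_{\mathcal H}^2\le|s-t|,\qquad\|\chi_{i,s}-\chi_{i,t}\|_{\mathcal H}\le2|s-t|.\tag{6}$$

The process $\mathbb W(v)=\sum_i\int v_i\,d\mathbb B_i^\Pi$ is isonormal on $\mathcal H$, and $\operatorname{Cov}(\mathbb B_i^\Pi(t),\mathbb W(v))=A_i^v(t)$. Hence $\mathbb B^\Pi(t)=\mathbb W(\phi_t)$ and $\mathbb T_i^\Pi(s)=\mathbb W(\chi_{i,s})$.

Let $\mathcal T$ be the orthogonal complement of $\{\chi_{i,s}:1\le i\le n,\ 0\le s\le1\}$, and let $P$ be the projection onto $\mathcal T$.

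**Lemma 1** *The map $v\mapsto A^v$ is an isometry of $\mathcal T$ onto $\mathcal A$, and $C_c^\infty(O)$ is dense in $\mathcal A$. Consequently $\Gamma(s,t)=\langle P\phi_s,P\phi_t\rangle$, and we may take $\mathbb D(t)=\mathbb W(P\phi_t)$.*

*Proof of Lemma 1* By (5), $v\in\mathcal T$ if and only if

$$A_i^v=\pi_iA^v\quad\text{a.e., for all }i.\tag{7}$$

Let $v\in\mathcal T$ and $a=A^v$. Then $a(0)=a(1)=0$ and $a'=\sum_i\pi_iv_i$. On the open set $\{a\ne0\}$, the ratio $A_i^v/a$ is a locally absolutely continuous version of $\pi_i$. Differentiating (7) there gives

$$\pi_i(v_i-a')=a\,\pi_i' .\tag{8}$$

Hence, almost everywhere on that set,

$$\sum_i\pi_iv_i^2=(a')^2+\sum_i\pi_i(v_i-a')^2=(a')^2+Ia^2 .$$

The left side is integrable, so $\{a\ne0\}\subset O$.

On $\{a=0\}$, each $A_i^v$ vanishes almost everywhere, and therefore so does its derivative $\pi_iv_i$. It follows that $a\in\mathcal A$ and $\mathcal E(a)=\|v\|_{\mathcal H}^2$.

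If $a\in C_c^\infty(O)$, then

$$v_i^a=(\pi_ia)'/\pi_i\tag{9}$$

defines an element of $\mathcal T$ with image $a$. The range of the isometry is complete, so it remains only to prove density.

For $a\in\mathcal A$, the truncations $\operatorname{sgn}(a)(|a|-z)_+$ converge to $a$ in $\mathcal A$ as $z\downarrow0$, by dominated convergence. Each has compact support in $O$, and $I$ is integrable near that support. Mollifying a truncation therefore approximates it in $\mathcal A$ by elements of $C_c^\infty(O)$. □

For $Q\in\mathcal P$, put $\mathbb D_M^Q(t)=\mathbb B^Q(t)-b^Q(t)^\top\mathbb T^Q$.

**Lemma 2** *$E\|\mathbb D_M^\Pi-\mathbb D\|\to0$.*

*Proof of Lemma 2* Let $L:\mathbb R^{nJ}\to\mathcal H$ have columns $\chi_{i,l/J}$. Then $\mathbb D_M^\Pi(t)=\mathbb W(S_M\phi_t)$, where

$$S_M=\mathrm{Id}-L(L^*L+\varepsilon)^{-1}L^*=\varepsilon(LL^*+\varepsilon)^{-1}.$$

This operator is a contraction and equals the identity on $\mathcal T$. The operator norm of $S_ML$ is at most $\sup_{z\ge0}\varepsilon z/(z^2+\varepsilon)\le\sqrt\varepsilon$. By (6),

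$$\|S_M\chi_{i,s}\|_{\mathcal H}\le\sqrt\varepsilon+2/J\to0\quad\text{for all }i,s.$$

Thus $S_M\to P$ strongly. Since $\{\phi_t\}$ is compact, $z_M=\sup_t\|(S_M-P)\phi_t\|_{\mathcal H}\to0$.

The operator $S_M-P=S_M(\mathrm{Id}-P)$ is also a contraction. So the Gaussian process $\mathbb D_M^\Pi-\mathbb D$, which vanishes at $0$, has canonical distance at most $|s-t|^{1/2}\wedge2z_M$. Dudley's bound gives

$$E\|\mathbb D_M^\Pi-\mathbb D\|\le C\int_0^{2z_M}\sqrt{\log(2+u^{-2})}\,du\to0.\qquad\square$$

**Lemma 3** *For $Q\in\mathcal P$, the function $b^Q$ vanishes at $0$ and $1$ and has Lipschitz constant at most $C\sqrt J/\varepsilon$. If $Q'\in\mathcal P$ and $\|Q-Q'\|\le d\le1$, then*

$$\sup_t|b^Q(t)-b^{Q'}(t)|\le C\gamma^2\sqrt{d/J},\qquad E\|\mathbb D_M^Q-\mathbb D_M^{Q'}\|\le C\gamma^2\sqrt{d\log(e/d)} .$$

*Proof of Lemma 3* The covariance kernel of $\mathbb B_i^Q$ is 2-Lipschitz in each argument and vanishes when an argument is $0$ or $1$. Each entry of $\operatorname{Cov}(\mathbb T^Q,\mathbb B^Q(t))$ is therefore $C$-Lipschitz in $t$ and vanishes at $0$ and $1$. The inverse matrix in $b^Q$ has norm at most $1/\varepsilon$. This proves the first claim.

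Next, $\operatorname{Var}\{\mathbb B_i^Q(t)-\mathbb B_i^{Q'}(t)\}\le d$. With $w=Q_i-Q_i'$, integration by parts gives

$$\int_0^s\mathbb B^{Q'}dw=\sum_j\int_0^s\{w(s)-w(u)\}\,d\mathbb B_j^{Q'}(u),$$

which has variance at most $4d^2$. So each entry of $\mathbb T^Q-\mathbb T^{Q'}$ has variance at most $Cd$.

All the variables involved have variance at most $C$. Corresponding covariances under $Q$ and $Q'$ therefore differ by at most $C\sqrt d$. The resolvent identity now gives

$$|b^Q(t)-b^{Q'}(t)|\le C(\varepsilon^{-1}J^{1/2}+\varepsilon^{-2}J^{3/2})\sqrt d\le C\gamma^2\sqrt{d/J}.$$

The last claim follows from these bounds, from $E|\mathbb T^Q|\le C\sqrt J$, and from the Brownian modulus of continuity, which gives $E\|\mathbb B^Q-\mathbb B^{Q'}\|\le C\sqrt{d\log(e/d)}$. □

**Lemma 4** *For every $d>0$,*

$$\Pr(\|\hat\Pi-\Pi\|>d)\le4n\,e^{-md^2/2}.\tag{10}$$

*For all $i$ and $s$,*

$$\int_0^s(\hat\Pi_{1i}-\Pi_i)\,dt=\int_0^s(\hat U_i-\Pi_i)\,dt-\int_0^s(\hat U-\mathrm{id})\,d\Pi_i+\zeta_{i,s},\qquad E|\zeta_{i,s}|\le\frac CM,\tag{11}$$

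*and likewise for the second sample. The function $\hat c$ vanishes at $0$ and $1$, and its Lipschitz constant is $o_p(1)$. The data and the bridges can be coupled so that $\|D_M-\mathbb D_M^\Pi\|=o_p(1)$. Both $o_p(1)$ statements are uniform in $\Pi\in\mathcal P$.*

*Proof of Lemma 4* Let $\xi=\sum_i\|\hat U_i-\Pi_i\|$. For $t\in(0,1]$ and $u=\hat U^{-1}(t)$ we have

$$|u-t|\le\xi,\qquad \hat U_i(u-)\le\hat\Pi_{1i}(t)\le\hat U_i(u).$$

Since $\Pi_i$ is 1-Lipschitz, $\|\hat\Pi_1-\Pi\|\le2\xi$. Massart's inequality gives

$$\Pr(\|\hat U_i-\Pi_i\|>q_id/2)\le2e^{-md^2/2}.$$

A union bound over the $2n$ rows proves (10). The same inequality gives $E\xi^2\le C/M$.

In the definition of $\hat\Pi_{1i}$, the observation $X_{ij}$ occupies an interval of length $q_i/m_{1i}$ ending at $\hat U(U_{ij})$. Therefore

$$\int_0^s\hat\Pi_{1i}\,dt=\int(s-\hat U(u))_+\,d\hat U_i(u)+O(1/M).$$

The integrand differs from

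$$(s-u)_+-1\{u\le s\}\,(\hat U(u)-u)$$

by at most $\xi\,1\{|u-s|\le\xi\}$. The $\hat U_i$-integral of this error is at most $4\xi^2$.

To obtain (11), it remains to bound $\int_{[0,s]}(\hat U-\mathrm{id})\,d(\hat U_i-\Pi_i)$. This is a double sum over pairs of observations, with weights $O(M^{-2})$, of the kernel $1\{u\le u'\le s\}$ centered in each argument. The diagonal contributes $O(1/M)$. The off-diagonal terms have mean zero and are uncorrelated unless they involve the same pair, so their sum has second moment $O(M^{-2})$. This proves (11).

Now couple the uniform empirical process of row $i$ in sample $c$ with a bridge $\beta_{ci}$, independently over rows and samples. Put $\mathbb B_{ci}=\sqrt{q_i}\,\beta_{ci}\circ(\Pi_i/q_i)$. Since $Nq_i/m_{1i}=\rho_i$ and $Nq_i/m_{2i}=1-\rho_i$,

$$E\big\|\sqrt N(\hat U_i-\Pi_i)-\sqrt{\rho_i}\,\mathbb B_{1i}\big\|+E\big\|\sqrt N(\hat V_i-\Pi_i)-\sqrt{1-\rho_i}\,\mathbb B_{2i}\big\|\le\frac{C\log M}{\sqrt M}.\tag{12}$$

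Take $\beta_i=\sqrt{\rho_i}\,\beta_{1i}-\sqrt{1-\rho_i}\,\beta_{2i}$. By (11) and (12),

$$E\|\sqrt N(\hat U-\hat V)-\mathbb B^\Pi\|\le\frac{C\log M}{\sqrt M},\qquad E|\sqrt N\,T-\mathbb T^\Pi|\le\frac{C\sqrt J\log M}{\sqrt M}.$$

In particular, $|\sqrt N\,T|=O_p(\sqrt J)$. By Lemma 3, $\hat c$ vanishes at the endpoints and has Lipschitz constant $O_p(\gamma M^{-1/2})$.

Finally,

$$\sqrt N\,\hat c(\hat U(t))-b^\Pi(t)^\top\mathbb T^\Pi=\{b^{\hat\Pi}(\hat U(t))-b^\Pi(t)\}^\top\sqrt N\,T+b^\Pi(t)^\top(\sqrt N\,T-\mathbb T^\Pi).$$

By Lemma 3 and (10), the two terms are $O_p(\gamma^2M^{-1/4})$ and $O_p(\gamma M^{-1/2}\log M)$, uniformly in $t$. Both tend to zero by (2). None of the constants depends on $\Pi$. □

*Proof of Theorem 1* (a) Apply Lemma 4 at $\Pi_M$. By Lemma 3 and (2),

$$E\|\mathbb D_M^{\Pi_M}-\mathbb D_M^\Pi\|=O(M^{-1/20}\log M).$$

Lemma 2 completes the proof of (a).

(b) Let $t=F_q(x)$, which ranges over a compact subset of $(0,1)$. The argument of $\hat G_q^{-1}$ in (3) is

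$$p=\hat V(t)+D_M(t)/\sqrt N .$$

With probability tending to one, it lies in $(0,1)$ for all $x\in[x_0,x_1]$. Put $\tilde t=\hat V^{-1}(p)$. Then $x+\tilde\Delta(x)=G_q^{-1}(\tilde t)$ and $|\hat V(\tilde t)-p|\le C/M$, so $\tilde t-t=O_p(M^{-1/2})$ uniformly in $x$.

By (12), $\sqrt N(\hat V-\mathrm{id})$ is asymptotically equicontinuous. Hence, uniformly in $x$,

$$\sqrt N(\tilde t-t)=D_M(t)+o_p(1).$$

The mean value theorem for $G_q^{-1}$ gives the limit.

Along a local sequence the same argument applies, with $t=\psi_{1M}\circ F_q(x)$ and with $G_q^{-1}\circ\psi_{2M}^{-1}$ in place of $G_q^{-1}$. The difference quotients of $\psi_{2M}^{-1}$ tend uniformly to one, so the limit is unchanged. □

*Proof of Theorem 2* (a) For $a\in C_c^\infty(O)$, let $\tau_\theta$ be the flow defined by $\partial_\theta\tau_\theta=a\circ\tau_\theta$ and $\tau_0=\mathrm{id}$. With $\theta=N^{-1/2}$, give row $i$ of the two samples the distribution functions

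$$q_i^{-1}\,\Pi_i\circ\tau_{\rho_i\theta}\circ F_q\qquad\text{and}\qquad q_i^{-1}\,\Pi_i\circ\tau_{(\rho_i-1)\theta}\circ G_q.\tag{13}$$

This is a local sequence, with

$$\psi_{2M}=\sum_i\Pi_i\circ\tau_{(\rho_i-1)\theta},\qquad\psi_{1M}=\psi_{2M}\circ\tau_\theta,\qquad\Pi_{M,i}=\Pi_i\circ\tau_{(\rho_i-1)\theta}\circ\psi_{2M}^{-1}.$$

Indeed, the $\psi_{cM}$ equal $\mathrm{id}$ off the support of $a$, and the $\pi_i$ are continuous near that support. If the designs are proportional, then $\psi_{2M}=\tau_{-\lambda\theta}$ and $\Pi_M=\Pi$. In that case the family (13) leaves the mechanism fixed.

Near the support of $a$, the function $\sqrt{\pi_i}$ is absolutely continuous with square integrable derivative. Hence $\theta\mapsto\{(\pi_i\circ\tau_\theta)\,\tau_\theta'\}^{1/2}$ is differentiable in $L^2$ at $0$, with derivative

$$a\,(\sqrt{\pi_i})'+\tfrac12a'\sqrt{\pi_i}=\tfrac12\sqrt{\pi_i}\,v_i^a,$$

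where $v^a$ is given by (9). So (13) is locally asymptotically normal. Its information is

$$\sum_i\frac{m_{1i}\rho_i^2+m_{2i}(1-\rho_i)^2}{Nq_i}\int(v_i^a)^2\,d\Pi_i=\|v^a\|_{\mathcal H}^2=\mathcal E(a).$$

The shift function of (13) is $\Delta_M=G_q^{-1}\circ\tau_\theta\circ F_q-\mathrm{id}$. Uniformly on $[x_0,x_1]$,

$$\sqrt N(\Delta_M-\Delta)\to\Theta a=\frac{a\circ F_q}{g_q\circ G^{-1}\circ F}.$$

Since $C_c^\infty(O)$ is dense in $\mathcal A$, whose reproducing kernel is $\Gamma$, the covariance $\Theta\Theta^*$ is that of $\mathbb Z$. The convolution theorem gives both assertions of (a).

(b) When $H$ is known, $T^0_{i,s}=\int_0^s(\hat\Pi_{1i}-\Pi_i)\,du$ is observable. By (11), (12) and Lemmas 2 and 4, the pair $(D_M(t),\sqrt N\,T^0_{i,s})$ has a centered Gaussian limit.

By (7) applied to $P\phi_t$, for almost every $u$,

$$\operatorname{Cov}\{\sqrt{\rho_l}\,\mathbb B_{1l}(u),\mathbb D(t)\}=\rho_l\,A_l^{P\phi_t}(u)=\rho_l\,\pi_l(u)\,\Gamma(t,u).$$

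The limiting covariance of the pair is therefore

$$\int_0^s\pi_i(u)\Big\{\rho_i-\sum_l\rho_l\pi_l(u)\Big\}\Gamma(t,u)\,du .$$

The integrand is continuous at $u=t$, and is nonzero there for at least one of the two given rows. So the covariance is nonzero for some $i$ and $s$.

Subtract the corresponding regression multiple of $T^0_{i,s}$ from the argument of $\hat G_q^{-1}$ in (3). This strictly reduces the limiting variance. The joint law of $(D_M,T^0_{i,s})$ does not depend on $F$ or $G$. The proof of Theorem 1(b) therefore shows that the new estimator is regular for known $H$. □

*Proof of Theorem 3* In the coupling (12), the processes

$$\mathbb B_i^\circ=\sqrt\lambda\,\mathbb B_{1i}+\sqrt{1-\lambda}\,\mathbb B_{2i}$$

form an independent copy of $(\mathbb B_i^\Pi)$. Let $\mathbb W^\circ$ be their isonormal process.

Write $\tilde F=\tilde U\circ F$ and $\tilde G=\tilde V\circ G$. Lemma 4 gives $\|\hat c\circ\hat U-\hat c\circ\hat V\|=o_p(M^{-1/2})$. Hence, jointly,

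$$\sqrt M\{\lambda\tilde U+(1-\lambda)\tilde V-\mathrm{id}\}\xrightarrow{d}\mathbb W^\circ(\phi_\cdot),\qquad\sqrt N(\tilde U-\tilde V)\xrightarrow{d}\mathbb D .$$

By Lemma 3, the same holds along local sequences. The derivative of $\vartheta$ can be written as

$$\int\{\lambda a_1+(1-\lambda)a_2\}\,d\mu+\int(a_1-a_2)\,d\nu .$$

With $\phi_\mu=\int\phi_t\,d\mu(t)$, the delta method gives the limit

$$\mathbb W^\circ(\phi_\mu)+\{\lambda(1-\lambda)\}^{-1/2}\int\mathbb D\,d\nu,\tag{14}$$

which has variance $\sigma^2$. For regularity, apply Hadamard differentiability to $(\tilde U\circ\psi_{1M},\tilde V\circ\psi_{2M})$ and to $(\psi_{1M},\psi_{2M})$, and subtract.

For the lower bound, take a bounded $v\in\mathcal H$ and replace $\Pi_i$ in (13) by $\Pi_i+M^{-1/2}A_i^v$. With $\psi=\mathrm{id}+M^{-1/2}A^v$, this is the local sequence

$$\Pi_{M,i}=(\Pi_i+M^{-1/2}A_i^v)\circ\psi^{-1},\qquad\psi_{1M}=\psi\circ\tau_{(1-\lambda)\theta},\qquad\psi_{2M}=\psi\circ\tau_{-\lambda\theta}.$$

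It is differentiable in quadratic mean. The local scores in the two samples are

$$M^{-1/2}v+(1-\lambda)N^{-1/2}v^a\qquad\text{and}\qquad M^{-1/2}v-\lambda N^{-1/2}v^a .$$

The cross terms in the information cancel, because $M_1(1-\lambda)=M_2\lambda$. The information is thus $\|v\|_{\mathcal H}^2+\mathcal E(a)$. The change in $\vartheta$, multiplied by $\sqrt M$, tends to

$$\langle v,\phi_\mu\rangle+\{\lambda(1-\lambda)\}^{-1/2}\int a\,d\nu .$$

The pairs $(v,a)$ are dense in $\mathcal H\times\mathcal A$, so this functional has squared norm $\sigma^2$. The convolution theorem gives the bound.

For known $H$, perturb $F$ and $G$ separately by the flows of $a_1,a_2\in C_c^\infty(O)$ at time $M^{-1/2}$. The information is $\lambda\mathcal E(a_1)+(1-\lambda)\mathcal E(a_2)$, which gives the lower bound

$$\Gamma[\mu_1]/\lambda+\Gamma[\mu_2]/(1-\lambda)=\sigma_0^2 .$$

To approach it, note that by (11) and (12) the observable variables $\sqrt M\int_0^s(\hat\Pi_i-\Pi_i)\,dt$ converge to $\mathbb W^\circ(\chi_{i,s})$, jointly with (14). Subtracting a finite linear combination of them preserves regularity for known $H$. It replaces $\phi_\mu$ in (14) by $\phi_\mu-\chi$, where $\chi$ is any element of the span of the $\chi_{i,s}$. Finally,

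$$\inf_\chi\|\phi_\mu-\chi\|_{\mathcal H}^2=\|P\phi_\mu\|_{\mathcal H}^2=\Gamma[\mu].\qquad\square$$

*Proof of Corollary 1* We have $\sigma^2=\sigma_0^2$ if and only if $\phi_\mu\in\mathcal T$. The components of $\phi_\mu$ are $\varphi-e_i$, where $\varphi(u)=\mu([u,1))$ and the $e_i$ are constants.

Under (4), the $\pi_i$ are smooth and positive on $(0,1)$. If $\phi_\mu\in\mathcal T$, differentiating (7) with $a=A^{\phi_\mu}$ gives $\varphi-e_i=a'+a\pi_i'/\pi_i$ almost everywhere. Hence

$$a\,\{\log(\pi_k/\pi_1)\}'=e_1-e_k\quad\text{on }(0,1),$$

where $\pi_k(u)=\pi_1(1-u)=(1-\eta)u^{k-1}+\eta/k$.

If $\eta>0$, the logarithmic derivative is positive and bounded. Since $a(0)=0$, we get $e_1=e_k$ and then $a=0$. So $\varphi$ is constant and $\mu=0$.

If $\eta=0$, the logarithmic derivative is $(k-1)/\{u(1-u)\}$. Then $a$ is a multiple of $u(1-u)$, so $\varphi$ is affine and $\mu$ is a multiple of Lebesgue measure.

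In (a), the functional is $\psi_2\circ R\circ\psi_1^{-1}(p)-p$, so $\mu=\delta_{R(p)}-R'(p)\delta_p$. This is a multiple of Lebesgue measure only if it is zero, that is, only if $R(p)=p$ and $R'(p)=1$.

In (b), the derivative is $\int a_2\circ G\,dF-\int a_1\circ F\,dG$. So $\mu$ has distribution function $R^{-1}-R$ and total mass zero. It is a multiple of Lebesgue measure only if $R=R^{-1}$. For increasing $R$ this means $R=\mathrm{id}$, that is, $F=G$. □

*Proof of Theorem 4* (a) If $\|\hat\Pi-\Pi\|\le d_M$, then $\bar\kappa\ge\kappa_M(\Pi,\alpha-\alpha/M)$. By (10), the complementary event has probability at most $\alpha/M$. Hence $\Pr(\|D_M\|>\bar\kappa)\le\alpha$.

(b) The process $\mathbb D$ is not identically zero. For $z>0$, the function $\Pr(\|\mathbb D\|\le z)$ lies strictly between $0$ and $1$, tends to one, and is log-concave (Borell, 1974). It is therefore continuous and strictly increasing, and it tends to zero as $z\downarrow0$.

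Theorem 1(a) applies to every sequence $Q_M\in\mathcal P$ with $\|Q_M-\Pi\|\le2d_M$. Thus $\kappa_M(Q,\alpha)$ and $\kappa_M(Q,\alpha-\alpha/M)$ converge to the $(1-\alpha)$-quantile of $\|\mathbb D\|$, uniformly over that ball. The assertions follow from (10) and Slutsky's theorem. □

*Proof of Proposition 1* Let $S$ be Binomial$(k-1,u)$, let $Z$ be its standardization, and put $p_i=\Pr(S=i-1)$. Then $\pi_i(u)=(1-\eta)p_i+\eta/k$, and

$$I(u)=\frac{(1-\eta)(k-1)}{u(1-u)}\,E\left[Z^2\,\frac{(1-\eta)kp_{S+1}}{(1-\eta)kp_{S+1}+\eta}\right].$$

By the local limit theorem, $kp_{S+1}\to\infty$ in probability. Also $EZ^4$ is bounded. Both statements hold uniformly for $u$ in compact subsets of $(0,1)$. So $I(u)\sim(1-\eta)k/\{u(1-u)\}$ locally uniformly.

Now $1/\Gamma(t,t)=\min\{\mathcal E(a):a\in\mathcal A,\ a(t)=1\}$. Suppose that $L_1^2\le I\le L_2^2$ on $[t-d,t+d]\subset(0,1)$. Minimizing on that interval with free and with zero boundary values gives

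$$2L_1\tanh(L_1d)\le1/\Gamma(t,t)\le2L_2\coth(L_2d).$$

Letting $k\to\infty$ and then $d\to0$ proves the first formula.

For the second, write $K_0$ for $K$ at $\eta=0$. Then

$$K(t,t)=t(1-t)-\frac1k\sum_i\{H_i(t)-t\}^2=\eta(2-\eta)\,t(1-t)+(1-\eta)^2K_0(t,t).$$

With independent Binomial$(k,t)$ variables $S_1$ and $S_2$,

$$K_0(t,t)=\frac1k\sum_i\Pr(S_1\ge i>S_2)=\frac{E|S_1-S_2|}{2k}\sim\sqrt{\frac{t(1-t)}{\pi k}},$$

by the central limit theorem and uniform integrability. □

## References

Athey, S., Bickel, P. J., Chen, A., Imbens, G. W., Pollmann, M. (2021). Semiparametric estimation of treatment effects in randomized experiments. arXiv:2109.02603.

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *The Annals of Statistics*, *2*, 63–74.

Berger, R. L., Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, *89*, 1012–1016.

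Bickel, P. J., Klaassen, C. A. J., Ritov, Y., Wellner, J. A. (1993). *Efficient and adaptive estimation for semiparametric models*. Baltimore: Johns Hopkins University Press.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, *12*, 239–252.

Doksum, K. A. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. *The Annals of Statistics*, *2*, 267–277.

Doksum, K. A., Sievers, G. L. (1976). Plotting with confidence: Graphical comparisons of two populations. *Biometrika*, *63*, 421–434.

Dong, Y., Shen, S. (2018). Testing for rank invariance or similarity in program evaluation. *Review of Economics and Statistics*, *100*, 78–85.

Dümbgen, L., Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. *Annals of the Institute of Statistical Mathematics*, *72*, 157–185.

Fligner, M. A., MacEachern, S. N. (2006). Nonparametric two-sample methods for ranked-set sample data. *Journal of the American Statistical Association*, *101*, 1107–1118.

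Frandsen, B. R., Lefgren, L. J. (2018). Testing rank similarity. *Review of Economics and Statistics*, *100*, 86–91.

Frey, J., Ozturk, O., Deshpande, J. V. (2007). Nonparametric tests for perfect judgment rankings. *Journal of the American Statistical Association*, *102*, 708–717.

Ghosh, K., Tiwari, R. C. (2007). Empirical process approach to some two-sample problems based on ranked set samples. *Annals of the Institute of Statistical Mathematics*, *59*, 757–787.

Huang, J. (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. *The Annals of Statistics*, *25*, 1036–1049.

Komlós, J., Major, P., Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, *32*, 111–131.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, *18*, 1269–1283.

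Peng, H., Schick, A. (2005). Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown marginals: The least-squares approach. *Journal of Multivariate Analysis*, *95*, 385–409.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, *1*, 187–195.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.
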